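# Minimax rates for topic models without anchor words under an unknown mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $k$ topics from $m$ documents of $n$ words each, over a vocabulary of size $V$. We assume no anchor words, and the distribution of the topic proportions is unknown. Existing guarantees in this setting stop improving as the corpus grows, and no matching lower bound has been available.

For fixed $k$ we determine the minimax $\ell_1$ risk up to constant factors, for all $m$, $n$ and $V$. Its order is the minimum of one and
$$\sqrt{\frac{V}{mn}}+m^{-1/\alpha}+\frac{(\log n)^2}{\sqrt n\,\min\{\log(mn),\,n\}^{3/2}},$$
where $\alpha$ measures the scarcity of documents near the boundary of the topic simplex. The last term has order $\sqrt{\log n/n}$ for corpora of polynomial size and falls to $(\log n/n)^2$ for corpora of exponential size. A polynomial-time estimator which knows only $k$ attains the rate.

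## 1 Introduction

This paper asks how accurately the topics of a topic model can be learnt when neither of the two usual simplifying assumptions holds.

In a topic model, or admixture model, each document draws its words from its own mixture of $k$ fixed distributions (Pritchard et al., 2000; Blei et al., 2003). Two cases are well understood. If every topic has an *anchor word*, which no other topic uses, then under regularity conditions the optimal $\ell_1$ error is $\sqrt{V/(mn)}$ up to logarithmic factors (Bing et al., 2020; Ke and Wang, 2024). If the mixture proportions are Dirichlet distributed, then three words per document suffice for consistent estimation (Anandkumar et al., 2012). In both cases a large corpus compensates for short documents.

Without these assumptions, the topics must be inferred from the boundary of the support of a latent distribution. Nguyen (2015) studied this geometric problem for mixing distributions with boundary regularity $\beta\ge0$. With the number of topics known, he obtained the rate
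$$\Big(\frac{\log m}{m}+\frac{\log n}{n}+\frac{\log n}{m}\Big)^{1/(2+2\beta)}$$
for $\log m<n$. His lower bounds are polynomially smaller, and he left open what happens for shorter documents. Chen et al. (2023) removed all knowledge of the mixing distribution. For fixed $V$ and *sufficiently scattered* proportions, they obtained an error of order $\sqrt{\log(\max\{m,n\})/n}$. They attributed the lack of improvement in $m$ to the difficulty of boundary estimation. To our knowledge the optimal rate has remained unknown, including whether an error of order $n^{-1/2}$ is necessary at all.

We make three contributions.

- We determine the minimax rate up to constants, for every corpus size, document length and vocabulary size (Theorems 1 and 4). The order $\sqrt{\log n/n}$ cannot be improved when $m$ is polynomial in $n$, even if only one topic lacks an anchor word. It can be improved whenever $m$ is superpolynomial, down to a floor of $(\log n/n)^2$.
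- We attain this rate with an estimator that needs no distributional parameters and runs in polynomial time for fixed $k$. It is also optimal over Nguyen's regular mixing distributions when the distribution is unknown (Corollary 5).
- We construct a lower confidence bound for the endpoint of a latent distribution which is valid without assumptions on that distribution. Its error can be far smaller than the noise in any one document (Theorem 3).

Section 2 describes the model. Section 3 gives the lower bound and Section 4 the estimator. The proofs omitted from these sections are in the appendices.

## 2 The statistical setting

Fix integers $k\ge2$, $V\ge k$ and $m,n\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^k$, with vertices $e_1,\dots,e_k$, and let $\mathbf 1$ denote a vector of ones. A *topic matrix* $\Theta\in\mathbb R^{V\times k}$ has probability vectors $\theta_1,\dots,\theta_k$ as its columns.

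Proportions $W_1,\dots,W_m$ are drawn independently from a distribution $P$ on $\Delta$. Given $W_i$, the words $X_{i1},\dots,X_{in}\in[V]$ of document $i$ are drawn independently from $\Theta W_i$. The learner sees only the words.

For a matrix, $\|\cdot\|_1$ denotes the largest $\ell_1$ norm of a column, which is the $\ell_1\to\ell_1$ operator norm. The loss is
$$\mathcal L(\hat\Theta,\Theta):=\min_\Pi\|\hat\Theta-\Theta\Pi\|_1,$$
where $\Pi$ ranges over permutation matrices.

Our first assumption is a quantitative form of linear independence.

**Assumption 1 (Conditioning).** Given $\sigma\in(0,1]$, we require $\|\Theta x\|_1\ge\sigma\|x\|_1$ for all $x\in\mathbb R^k$.

The topics cannot be identified if $P$ is confined to a small part of $\Delta$. Let $r_0:=(k(k-1))^{-1/2}$ be the inradius of $\Delta$, and for $\kappa>1$ let
$$S_\kappa:=\{w\in\Delta:\|w-\mathbf 1/k\|_2\le\kappa r_0\}.$$
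If the convex hull of the support of $P$ contains $S_\kappa$, then $\Delta$ is the unique simplex of minimum volume enclosing that support (Lin et al., 2015; Fu et al., 2015). Our second assumption adds a rate to this form of sufficient scatter.

**Assumption 2 (Quantitative scatter).** Given $\kappa>1$, $\alpha>0$ and $c_\alpha\in(0,1]$, we require that for all $w\in S_\kappa$, $u\in\mathbb R^k$ and $\epsilon\in(0,1]$,
$$P\big(\langle u,W-w\rangle\ge-\epsilon\|u\|_2\big)\ge c_\alpha\epsilon^\alpha .$$

This holds for every $\kappa$ if nearly pure documents occur, in the sense that $P(\|W-e_j\|_2\le\epsilon)\ge c_\alpha\epsilon^\alpha$ for all $j$ and $\epsilon$. When $\kappa<k-1$ it can hold even if no document is nearly pure.

Another example comes from Nguyen (2015). For $\beta\ge0$, call $P$ *$\beta$-regular* with constant $c_\beta$ if
$$P(\|W-w\|_2\le\epsilon)\ge c_\beta\,\epsilon^{\beta+k-1}$$
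for all $\epsilon\in(0,1]$ and all $w$ on the relative boundary of $\Delta$. Up to constants, this is his condition in barycentric coordinates. Appendix B shows that it implies Assumption 2 with $\alpha=1+\beta$.

**Definition (Model classes).** For $\Gamma=(k,\sigma,\kappa,\alpha,c_\alpha)$, let $\mathcal P_V(\Gamma)$ be the set of pairs $(\Theta,P)$ satisfying Assumptions 1 and 2.

The letters $c$ and $C$ denote positive constants which depend only on $\Gamma$ and may change between occurrences.

## 3 Minimax rates for topic models with an unknown mixing distribution

Define
$$\omega(m,n):=\frac{(\log n)^2}{\sqrt n\,\min\{\log(mn),n\}^{3/2}},\qquad R(m,n,V):=\min\Big\{1,\ \sqrt{\frac V{mn}}+m^{-1/\alpha}+\omega(m,n)\Big\}.$$

**Theorem 1.** Suppose that $\sigma\le1/3$ and $c_\alpha\le2^{-\alpha/2}/(6k)$. For all $m,n\ge2$ and $V\ge k$,
$$\inf_{\hat\Theta}\ \sup_{(\Theta,P)\in\mathcal P_V(\Gamma)}\mathbb E\,\mathcal L(\hat\Theta,\Theta)\ \ge\ c\,R(m,n,V),$$
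where the infimum is over all estimators, including randomised ones.

Theorem 4 gives the reverse inequality. The first term of $R$ is the cost of learning $V$ word probabilities, which is also paid when anchor words exist. The second is the cost of waiting for documents near the boundary. The third is the cost of locating that boundary from $n$ words per document, and it has three regimes.

| Corpus size | Order of $\omega(m,n)$ |
|---|---|
| $m\le n^{O(1)}$ | $\sqrt{\log n/n}$ |
| $\log n\le\log m\le n$ | $(\log n)^2\,n^{-1/2}(\log m)^{-3/2}$ |
| $\log m\ge n$ | $(\log n/n)^2$ |

For fixed $V$, a small error $\epsilon$ therefore requires documents of length of order $\epsilon^{-2}\log(1/\epsilon)$ when the corpus size is polynomial in $1/\epsilon$. With an unlimited corpus, length of order $\epsilon^{-1/2}\log(1/\epsilon)$ is necessary and sufficient.

The proof, in Appendix A, treats the terms separately. For the third term we move one facet of the topic simplex outwards by $\epsilon$. Assumption 2 forces only a mass of order $\epsilon^\alpha$ into the new layer. The low-order moments of so small a mass can be reproduced by a signed measure inside the old simplex. The two corpora are then almost indistinguishable.

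## 4 An adaptive estimator with a matching upper bound

### 4.1 Constructing the estimator

We first replace each word $x$ by column $\Phi_x$ of a matrix $\Phi\in\{-1,1\}^{k\times V}$ whose first row is $\mathbf 1^\top$. The topics become the columns of $A:=\Phi\Theta$. We then bound the support function of the distribution of $AW$ from below, and fit the smallest simplex consistent with these bounds. Define
$$m':=\lfloor m/2\rfloor,\qquad\mathcal G:=n^{-2}\mathbb Z\cap[-1,1],\qquad\mathcal U:=\{u\in\mathcal G^k:\|u\|_1\le1\}.$$

**Algorithm 1.**

1. From the first $m'$ documents, compute $\Phi$ and a lifting matrix $L\in\mathbb R^{V\times k}$ as in Section 4.2.
2. For each $u\in\mathcal U$, compute the bound $\hat h(u)$ of Section 4.3. Use the scores $Z_{ir}=\langle u,\Phi_{X_{ir}}\rangle$ of the next $m'$ documents, with $\delta=n^{-2}/|\mathcal U|$.
3. Choose $\hat A\in\mathcal G^{k\times k}$ with first row $\mathbf 1^\top$ to minimise $|\det\hat A|$, subject to
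$$\max_j\langle u,\hat Ae_j\rangle\ge\hat h(u)-n^{-2}\quad\text{for all }u\in\mathcal U.$$
4. Obtain $\hat\Theta$ by replacing each column of $L\hat A$ with a nearest probability vector in $\ell_1$.

If a step is undefined, the algorithm returns a fixed topic matrix.

### 4.2 Reducing the vocabulary by pivoting

Let $\hat M\in\mathbb R^{V\times V}$ be the empirical distribution of the pairs $(X_{ir},X_{is})$ with $i\le m'$ and $r\ne s$. Write
$$\|Q\|_\square:=\max_{\phi,\psi\in[-1,1]^V}\phi^\top Q\psi.$$
Alon and Naor (2006) give a deterministic polynomial-time algorithm which, for any matrix $Q$, finds sign vectors satisfying $\phi^\top Q\psi\ge c_{\rm AN}\|Q\|_\square$. Here $c_{\rm AN}>0$ is an absolute constant.

Set $Q_1=\hat M$ and $\phi_1=\psi_1=\mathbf 1$. For $l=1,\dots,k-1$, let
$$Q_{l+1}:=Q_l-\frac{Q_l\psi_l\,\phi_l^\top Q_l}{\phi_l^\top Q_l\psi_l},$$
and obtain $\phi_{l+1},\psi_{l+1}$ by applying their algorithm to $Q_{l+1}$. Let $\Phi$ and $\Psi$ have rows $\phi_l^\top$ and $\psi_l^\top$, and put
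$$L:=\hat M\Psi^\top(\Phi\hat M\Psi^\top)^{-1}.$$

**Theorem 2.** Let $(\Theta,P)\in\mathcal P_V(\Gamma)$. There are a random variable $\eta\ge0$ and an event $E$, both determined by the first $m'$ documents and their proportions, such that
$$\mathbb E\eta\le C\sqrt{V/(mn)},\qquad\mathbb P(E^c)\le C\big(\sqrt{V/(mn)}+m^{-1/\alpha}\big).$$
On $E$ the matrices $\Phi$ and $L$ are well defined, $|\det A|\ge c$, and $\|LA-\Theta\|_1\le C\eta$.

The proof is in Appendix C. The vocabulary size plays no further role.

### 4.3 Lower confidence bounds for the endpoint of a latent distribution

Consider $m$ independent and identically distributed rows of scores $Z_{i1},\dots,Z_{in}\in[-1,1]$. Given a latent variable attached to row $i$, its scores are independent with common mean $q_i$. We wish to estimate $q^+:=\operatorname{ess\,sup}q_1$.

As in the supremum estimator of Reeve and Kabán (2019), we take the largest of a family of lower confidence bounds. The bias of each has a known sign, so its size need not be estimated. Given $\delta\in(0,1)$, the first bound is
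$$\hat h_1:=\max_i\frac1n\sum_{r=1}^nZ_{ir}-\sqrt{\frac{2\log(2m/\delta)}n}.$$

The second bound pools the rows. Let $D$ be the largest positive integer with
$$2D+1\le n\qquad\text{and}\qquad2\cdot4096^D\log(6n^2/\delta)\le m.$$
If there is none, set $D=0$ and $\hat h_2=-1$. Otherwise, let $N$ be the largest odd integer not exceeding $n/(2D+1)$, so that $N\ge n/(9D)$.

For each threshold $a\in\mathcal G$, process row $i$ as follows. Replace each score $Z$ by an independent random sign with mean $(Z-a)/2$. Form $2D+1$ disjoint blocks of $N$ signs, and let $\xi_0,\dots,\xi_{2D}\in\{-1,1\}$ be their majorities. Write the Chebyshev polynomial as $T_D(x)=2^{D-1}\prod_{l=1}^D(x-z_l)$, where $z_l\in[-1,1]$, and set
$$G_i(a):=4^{D-1}\,\xi_0\prod_{l=1}^D(1+2\xi_l-z_l)(1+2\xi_{D+l}-z_l).$$
Let $\hat h_2$ be the largest $a\in\mathcal G$ with $m^{-1}\sum_iG_i(a)>1$, or $-1$ if there is none. Finally, put $\hat h:=\max\{\hat h_1,\hat h_2\}$.

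The majorities magnify a small excess over $a$ by a factor of order $\sqrt{n/D}$. The polynomial then detects a magnified excess of order $(\log n/D)^2$. Together these account for the exponent $3/2$.

**Theorem 3.** With probability at least $1-2\delta$, all of the following hold.

(a) $\hat h\le q^+$.

(b) $\hat h\ge\max_iq_i-2\sqrt{2\log(2m/\delta)/n}$.

(c) Whenever $\mathbb P(q_1\ge b)\ge t>0$ and $\Lambda:=\log(4n/\sqrt t)\le D/2$,
$$\hat h\ge b-\frac{19\,\Lambda^2}{\sqrt n\,D^{3/2}}.$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ every row average is within $\sqrt{2\log(2m/\delta)/n}$ of its mean $q_i$. This gives (b) and $\hat h_1\le q^+$. If $D=0$ nothing else needs proof, so suppose that $D\ge1$.

Let $\mu(x)$ be the expected majority of $N=2s+1$ independent signs with mean $x$. The function $\mu$ is odd and increasing, with
$$\mu'(x)=N\binom{2s}s4^{-s}(1-x^2)^s.$$
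We have $\binom{2s}s4^{-s}\ge(2N)^{-1/2}$, and $(1-x^2)^s\ge1/2$ when $x^2\le1/N$. Hence
$$\mu(x)\ge\tfrac13\min\{1,x\sqrt N\}\qquad\text{for }x\in[0,1].\tag{1}$$

Given the latent variable, the majorities in row $i$ are independent with mean $y_i=\mu((q_i-a)/2)$. Thus $\mathbb EG_i(a)=\mathbb Eg(y_i)$, where
$$g(y):=y\,T_D(1+2y)^2.$$
On $[-1,0]$ we have $-1\le g\le0$. On $[0,1]$ the function $g$ is non-negative and increasing. There, $T_D(1+2y)\ge\frac12(1+2\sqrt y)^D\ge\frac12e^{D\sqrt y}$, and so
$$g(y)\ge\tfrac14\,y\,e^{2D\sqrt y}.\tag{2}$$

Since $|G_i(a)|\le64^D$ and $|\mathcal G|\le3n^2$, Hoeffding's inequality and the choice of $D$ show that, with probability at least $1-\delta$,
$$\Big|\frac1m\sum_iG_i(a)-\mathbb EG_1(a)\Big|\le1\qquad\text{for all }a\in\mathcal G.\tag{3}$$
Assume (3). If $a\ge q^+$, then $y_1\le0$ almost surely and $\mathbb EG_1(a)\le0$. Such an $a$ is not selected, which proves (a).

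For (c), put $y_0=(\Lambda/D)^2\in[n^{-2},1/4]$ and
$$x_0:=18y_0\sqrt{D/n}=\frac{18\Lambda^2}{\sqrt n\,D^{3/2}}.$$
The claim is trivial if $b-x_0<-1$. Otherwise let $a$ be the largest point of $\mathcal G$ with $a\le b-x_0$. When $q_1\ge b$, inequality (1) and $N\ge n/(9D)$ give $y_1\ge y_0$. By (2), $g(y_0)\ge4n^2y_0/t\ge4/t$. Therefore
$$\mathbb EG_1(a)\ge t\,g(y_0)-1\ge3.$$
Now (3) gives $\hat h_2\ge a\ge b-x_0-n^{-2}$. Since $\Lambda\ge1$ and $D\le n$, we have $n^{-2}\le x_0/18$, and (c) follows. ∎

### 4.4 An upper bound for topic estimation

**Theorem 4.** For every $\Gamma$, all $m,n\ge2$ and all $V\ge k$, the output of Algorithm 1 satisfies
$$\sup_{(\Theta,P)\in\mathcal P_V(\Gamma)}\mathbb E\,\mathcal L(\hat\Theta,\Theta)\le C\,R(m,n,V).$$

The algorithm uses no component of $\Gamma$ other than $k$. Step 3 is a search over at most $(3n^2)^{k^2}$ matrices, so for fixed $k$ the running time is polynomial in $m$, $n$ and $V$.

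**Corollary 5.** Let $\beta\ge0$, $\sigma\le1/3$ and $0<c_\beta\le2^{-\beta-k-1}$. Consider all pairs in which $\Theta$ satisfies Assumption 1 and $P$ is $\beta$-regular with constant $c_\beta$. The minimax risk over this class has order $R(m,n,V)$ with $\alpha=1+\beta$, and Algorithm 1 attains it. The constants depend only on $k,\sigma,\beta,c_\beta$.

Both results are proved in Appendix B.

## 5 Related work

**Topic models without anchor words.** The closest work is that of Chen et al. (2023), who analyse an integrated likelihood estimator for fixed $V$. They treat both deterministic and random proportions, under a quantitative scatter condition which differs from Assumption 2. Javadi and Montanari (2020) give related guarantees for archetypal analysis. These bounds are at least as large as the noise in a single document. Theorem 4 goes below that level once $m$ is large enough, and it also gives the optimal dependence on $V$.

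Nguyen (2015) studies posterior contraction with a specified mixing distribution. For linearly independent topics of known number, our estimator has a faster rate than the one he obtains, with no restriction relating $m$ and $n$. We make no claim about posteriors or overfitted models. Our lower bound uses the fact that $P$ is unknown, so it does not conflict with the faster rates available for Dirichlet models.

**Minimum-volume simplices.** Identifiability by volume minimisation is due to Lin et al. (2015) and Fu et al. (2015). Lemma 11 makes the Hadamard inequality argument of Fu et al. quantitative. Other stability results appear in Chen et al. (2023) and Barbarino et al. (2025). The lifting matrix $L$ is a form of skeleton approximation (Goreinov et al., 1997).

**Endpoints and latent distributions.** Goldenshluger and Tsybakov (2004) and Brunel et al. (2021) estimate endpoints and convex supports under Gaussian noise of fixed variance. Brunel et al. also work through support functions. Wang et al. (2022) estimate the largest mean in an infinite-armed bandit. For binomial mixtures, Tian et al. (2017) and Vinayak et al. (2019) estimate the mixing distribution in Wasserstein distance, and Lee and Kennedy (2026) estimate a smooth mixing density. Wasserstein distance is insensitive to a layer of very small mass, whereas such a layer determines the endpoint.

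Chebyshev weights, with their error of order $(\log n/D)^2$, are familiar from eigenvalue estimation (Kuczyński and Woźniakowski, 1992) and polynomial optimisation (Slot and Laurent, 2021). Composing them with block majorities is what lets us use all $n$ words while keeping the variance under control. Our lower bound uses the established method of moment matching; see Wu and Yang (2019).

## 6 Conclusion

For a fixed number of topics, we have found the minimax rate of topic estimation without anchor words or a known mixing distribution, including its logarithmic factors. A corpus of polynomial size cannot compensate for short documents. A larger corpus can, but only down to an error of order $(\log n/n)^2$. We have not optimised the dependence on $k$ of either the constants or the running time.

## References

- Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*
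- Anandkumar, A., Foster, D., Hsu, D., Kakade, S. and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *NeurIPS*.
- Barbarino, G., Gillis, N. and Saha, S. (2025). Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. Preprint.
- Bing, X., Bunea, F. and Wegkamp, M. (2020). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*.
- Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. *JMLR*.
- Brunel, V.-E., Klusowski, J. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*.
- Chen, Y., He, S., Yang, Y. and Liang, F. (2023). Learning topic models: identifiability and finite-sample analysis. *JASA*.
- Fu, X., Ma, W.-K., Huang, K. and Sidiropoulos, N. (2015). Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. *IEEE Trans. Signal Process.*
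- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*
- Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*
- Goreinov, S., Tyrtyshnikov, E. and Zamarashkin, N. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.*
- Han, Y., Jiao, J. and Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inf. Theory*.
- Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*.
- Javadi, H. and Montanari, A. (2020). Nonnegative matrix factorization via archetypal analysis. *JASA*.
- Ke, Z. T. and Wang, M. (2024). Using SVD for topic modeling. *JASA*.
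- Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*
- Lee, J. and Kennedy, E. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
- Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y. and Ambikapathi, A. (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. *IEEE Trans. Geosci. Remote Sens.*
- Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli*.
- Pritchard, J., Stephens, M. and Donnelly, P. (2000). Inference of population structure using multilocus genotype data. *Genetics*.
- Reeve, H. and Kabán, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*.
- Slot, L. and Laurent, M. (2021). Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. *Math. Program.*
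- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Vinayak, R., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Wang, Y., Baharav, T., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: distribution functional estimation in infinite-armed bandits. *NeurIPS*.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*

## A Proof of the lower bound

Proposition 6 supplies the last two terms of the rate, and Proposition 9 supplies the first. Both use the following topic matrices.

Take distributions $b_1,\dots,b_k$ on $[V]$ with disjoint supports. For $a\in[1/2,3/4]$, let $\Theta(a)$ have columns
$$\theta_1=b_1,\qquad\theta_j=(1-a)b_1+ab_j\quad(j\ge2).$$
If $\Theta(a)x=\sum_jy_jb_j$, then $x_j=y_j/a$ for $j\ge2$ and $x_1=y_1-\frac{1-a}a\sum_{j\ge2}y_j$. Hence $\|x\|_1\le3\|y\|_1$, and Assumption 1 holds with $\sigma=1/3$.

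Columns of $\Theta(a)$ and $\Theta(a')$ with different indices are at $\ell_1$ distance at least one. Consequently $\mathcal L(\Theta(a),\Theta(a'))=2|a-a'|$.

### A.1 A lower bound for locating the boundary

**Proposition 6.** Let $P_*$ be the distribution of $\tau e_1+(1-\tau)\zeta$, where $\tau\in[0,1]$ and $\zeta\in\operatorname{conv}(e_2,\dots,e_k)$ are independent. Suppose that $\mathbb P(\tau\le x)\le C_*x^\alpha$ for all $x>0$, where $C_*\ge1$. For every estimator there are $a\in[1/2,3/4]$ and a distribution $P\ge P_*/3$ under which
$$\mathbb E\,\mathcal L(\hat\Theta,\Theta(a))\ge c_*\big(m^{-1/\alpha}+\omega(m,n)\big).$$
The constant $c_*>0$ depends only on $\alpha$ and $C_*$.

We need two lemmas. For a signed measure $\nu=\nu^+-\nu^-$, write $|\nu|$ for the total mass of $\nu^++\nu^-$.

**Lemma 7.** Let $D\ge1$ be an integer, let $h,\epsilon>0$, and let $\lambda$ be a finite measure on $(1/2,1/2+\epsilon]$. There is a signed measure $\nu$ on $[1/2-h,1/2]$ with the same moments of orders $0,\dots,D$ as $\lambda$, and with
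$$|\nu|\le|\lambda|\exp\big(2D\sqrt{\epsilon/h}\big).$$

*Proof.* For $l=0,\dots,D$, let $x_l=\frac12-\frac h2(1-\cos(l\pi/D))$, and let $p_l$ be the Lagrange basis polynomials for these nodes. The measure $\nu=\sum_l(\int p_l\,d\lambda)\delta_{x_l}$ has the required moments.

For $x>1/2$, the sign of $p_l(x)$ is $(-1)^l$. This is also the value of $T_D(1+(2x_l-1)/h)$. Hence
$$\sum_l|p_l(x)|=T_D\big(1+(2x-1)/h\big).$$
The bound follows from $T_D(1+2y)=\cosh(2D\operatorname{arsinh}\sqrt y)\le e^{2D\sqrt y}$ for $y\ge0$. ∎

**Lemma 8.** Let $1\le D\le n$ and $h=\frac18\sqrt{D/n}$. Let $\pi_0,\pi_1$ be distributions on $[0,1]$ whose first $D$ moments agree and whose difference is supported on $[1/2-h,1/2+h]$. Draw $p\sim\pi_i$, followed by $n$ independent Bernoulli$(p)$ bits. The two distributions of the bits are within total variation distance $2^{-D}$, and they coincide if $D=n$.

*Proof.* Encode the bits as signs $s_r$. Given $p$, their density with respect to the uniform distribution is $\prod_r(1+(2p-1)s_r)$. By the Cauchy–Schwarz inequality and Parseval's identity,
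$$\mathrm{TV}^2\le\frac14\sum_{j=D+1}^n\binom nj\Big(\int(2p-1)^j\,d(\pi_1-\pi_0)\Big)^2\le\sum_{j=D+1}^n\Big(\frac{4enh^2}D\Big)^j.$$
The ratio in the last sum is $e/16<1/4$, and the sum is empty if $D=n$. ∎

**Proof of Proposition 6.** Let $\epsilon\in(0,1/4]$, $a_0=1/2$ and $a_1=1/2+\epsilon$. Let $\lambda_i$ be the distribution of $a_i(1-\tau)$. Let $\lambda$ be the restriction of $\lambda_1$ to $(1/2,a_1]$, so that $|\lambda|\le C_*(2\epsilon)^\alpha$.

Suppose that $\nu$ is a signed measure on $[0,1/2]$ with $\int d\nu=|\lambda|$ and $|\nu|\le1$. Define
$$\pi_0:=\frac{\lambda_0+(\lambda_1-\lambda)+\nu^+}{2+|\nu^-|},\qquad\pi_1:=\frac{\lambda_0+\lambda_1+\nu^-}{2+|\nu^-|}.$$
Each $\pi_i$ is a distribution on $[0,a_i]$ with $\pi_i\ge\lambda_i/3$. Moreover, $\pi_1-\pi_0=(\lambda-\nu)/(2+|\nu^-|)$.

Let $P_i$ be the distribution of $W=(1-p/a_i)e_1+(p/a_i)\zeta$, where $p\sim\pi_i$ is independent of $\zeta$. Then $P_i\ge P_*/3$, and
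$$\Theta(a_i)W=(1-p)\,b_1+p\sum_{j\ge2}\zeta_jb_j.$$
Under either hypothesis, a document is therefore obtained from $n$ Bernoulli$(p)$ bits by the same random map. This map draws $\zeta$, replaces each zero by a word from $b_1$, and replaces each one by a word from $\sum_j\zeta_jb_j$.

If the two distributions of the bits are within total variation distance $1/(2m)$, then the two corpora are within distance $1/2$. Since the topic matrices are at distance $2\epsilon$, Le Cam's two-point bound gives a risk of at least $\epsilon/2$ under one hypothesis. We now make two choices of $(\epsilon,\nu)$ with this property.

First take $\epsilon=\frac14(2C_*m)^{-1/\alpha}$ and $\nu=|\lambda|\delta_{1/2}$. Then $\mathrm{TV}(\pi_0,\pi_1)\le|\lambda|\le1/(2m)$, which gives the term $m^{-1/\alpha}$.

Next take
$$D=\min\{n,\lceil2\log(mn)\rceil\},\qquad h=\tfrac18\sqrt{D/n},\qquad\epsilon=h\Big(\frac{\gamma\log n}D\Big)^2,$$
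where $\gamma=\min\{\alpha/8,\,C_*^{-1/(2\alpha)}\}\le1$. Since $D\ge\log n$,
$$\epsilon\le\tfrac18\gamma^2\sqrt{\log n/n}\le\tfrac18\gamma^2n^{-1/4}.$$
The measure $\nu$ from Lemma 7 thus satisfies
$$|\nu|\le C_*(2\epsilon)^\alpha n^{2\gamma}\le C_*\gamma^{2\alpha}n^{2\gamma-\alpha/4}\le1.$$
As $\epsilon\le h$, Lemma 8 applies. Either $D=n$ and the distributions of the bits coincide, or their distance is at most $2^{-D}\le1/(mn)\le1/(2m)$. Finally, $D\le3\min\{\log(mn),n\}$ gives $\epsilon\ge\gamma^2\omega(m,n)/42$. ∎

### A.2 A lower bound for the word probabilities

**Proposition 9.** Let $V\ge k+1$ and let $P$ be any distribution on $\Delta$. For every estimator there is a topic matrix satisfying Assumption 1 with $\sigma=1/3$ under which the risk is at least $c\min\{1,\sqrt{V/(mn)}\}$.

*Proof.* Take $a=1/2$ and let $b_2,\dots,b_k$ be point masses. Let $b_1$ be an arbitrary distribution on the remaining $v=V-k+1\ge\max\{2,V/k\}$ words. The matrices given by $b_1$ and $b_1'$ are at distance at least $\frac12\|b_1-b_1'\|_1$ in $\mathcal L$. Projecting $\hat\Theta$ onto this family therefore gives an estimate of $b_1$ with $\ell_1$ error at most $4\mathcal L(\hat\Theta,\Theta)$.

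The corpus can be simulated from $mn$ independent draws from $b_1$. The minimax $\ell_1$ risk for a distribution on $v\ge2$ symbols, given $mn$ draws, is at least an absolute constant times $\min\{1,\sqrt{v/(mn)}\}$. This is a standard consequence of Assouad's lemma; see also Han et al. (2015). ∎

**Proof of Theorem 1.** Let $\tau\sim\frac12\mathrm{Beta}(\alpha,1)+\frac12\delta_1$, and let $\zeta$ be uniform on $\{e_2,\dots,e_k\}$. Proposition 6 applies with $C_*=1$. Every $P\ge P_*/3$ satisfies
$$P(\|W-e_j\|_2\le\epsilon)\ge\frac{(\epsilon/\sqrt2)^\alpha}{6k}\qquad(j\in[k],\ \epsilon\in(0,1]).$$
For any $u$ and any $w\in\Delta$, some vertex has $\langle u,e_j-w\rangle\ge0$. Thus every such $P$ satisfies Assumption 2.

For $V>k$, the theorem now follows from Propositions 6 and 9. For $V=k$, Proposition 6 suffices, because
$$\omega(m,n)\ge\sqrt{\log n/n}\,(1+\log_2m)^{-3/2}\ge c\sqrt{k/(mn)}.\qquad∎$$

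## B Proof of the upper bound

Put $\kappa'=(1+\kappa)/2$ and $S=S_{\kappa'}$. The first lemma shows that the latent proportions nearly surround $S$. Its proof is the sampling argument of Gärtner and Welzl (2001). Closely related bounds appear in Hayakawa et al. (2023).

**Lemma 10.** Under Assumption 2, the Euclidean distance
$$\rho:=\max_{w\in S}\operatorname{dist}(w,\operatorname{conv}(W_1,\dots,W_m))$$
satisfies $\mathbb E\rho\le Cm^{-1/\alpha}$ for every $m\ge1$.

*Proof.* Intersecting $\Delta$ with a polytope lying between the two defining balls gives a polytope between $S$ and $S_\kappa$. It depends only on $k$ and $\kappa$. Distance to a convex set is a convex function, so it suffices to treat each vertex $w$ of this polytope.

Let $\rho_l=\operatorname{dist}(w,\operatorname{conv}(W_1,\dots,W_l))$. Fix $\epsilon\in(0,1]$ and put $t=c_\alpha\epsilon^\alpha$. Suppose that $\rho_l>\epsilon$, let $x$ be the nearest point of the hull, and let $u=(w-x)/\rho_l$. With conditional probability at least $t$ we have $\langle u,W_{l+1}-w\rangle\ge-\epsilon$. In that case $\langle u,W_{l+1}-x\rangle>0$, and so $\rho_{l+1}<\rho_l$.

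By Carathéodory's theorem, at most $k$ of the first $l+1$ points have the property that removing them increases the distance. Exchangeability then gives
$$t\,\mathbb P(\rho_l>\epsilon)\le\mathbb P(\rho_{l+1}<\rho_l)\le k/(l+1).$$
Splitting the sample into groups of size $\lceil2k/t\rceil\le3k/t$ yields $\mathbb P(\rho_m>\epsilon)\le2\cdot2^{-mt/(3k)}$. Since $\rho_m\le\sqrt2$, integration over $\epsilon$ completes the proof. ∎

**Lemma 11.** Suppose that $B\in\mathbb R^{k\times k}$ satisfies $\mathbf 1^\top B=\mathbf 1^\top$, that $Bw\ge0$ for all $w\in S$, and that $|\det B|\ge1-\epsilon$. If $0\le\epsilon\le c$, then $\|B-\Pi\|_1\le C\epsilon$ for some permutation matrix $\Pi$.

*Proof.* Consider a vector $b$ with $\langle b,\mathbf 1\rangle=1$ and $\langle b,w\rangle\ge0$ on $S$. Within the hyperplane containing $\Delta$, the set of such vectors is a reflected and rescaled polar of $S$ about $\mathbf 1/k$. Under this polarity $\Delta$ is its own polar, and the ball of radius $\kappa'r_0$ has as its polar the ball of radius $1/(k\kappa'r_0)$.

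The polar of an intersection is the convex hull of the polars. Hence $b$ is a convex combination $\lambda_0z+\sum_{j=1}^k\lambda_je_j$, where
$$\|z\|_2^2\le\frac1k+\frac{k-1}{k\kappa'^2}<1.$$
Thus $\|z\|_2\le1-\gamma$ for a constant $\gamma\in(0,1/2]$. Let $\lambda_J$ be the largest of $\lambda_1,\dots,\lambda_k$. Then
$$\Big\|\sum_{j=1}^k\lambda_je_j\Big\|_2\le\sqrt{\lambda_J(1-\lambda_0)}\le\frac{\lambda_J+1-\lambda_0}2 .$$
Since $\|b-e_J\|_2\le2(1-\lambda_J)$, it follows that
$$\|b\|_2\le1-\gamma\lambda_0-\tfrac12(1-\lambda_0-\lambda_J)\le1-\gamma(1-\lambda_J)\le1-\tfrac\gamma2\|b-e_J\|_2.\tag{4}$$

Let $s_i$ be the sum of row $i$ of $B$. Each row is non-zero and is non-negative on $S$, which has $\mathbf 1/k$ in its relative interior. Hence $s_i>0$. Also $\sum_is_i=k$, so $\prod_is_i\le1$. Dividing each row by its sum therefore gives a matrix $\bar B$ with $|\det\bar B|\ge1-\epsilon$.

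By (4), the rows of $\bar B$ have norm at most one. By Hadamard's inequality, each then has norm at least $1-\epsilon$. Applying (4) again, each row is within $2\epsilon/\gamma$ of a vertex of $\Delta$. For small $\epsilon$, the determinant bound forces these vertices to be distinct, so $\bar B=\Pi+O(\epsilon)$. Finally, $(s_1,\dots,s_k)\bar B=\mathbf 1^\top$ gives $s_i=1+O(\epsilon)$. ∎

**Proof of Theorem 4.** Write $\omega=\omega(m,n)$ and note that $n^{-2}\le C\omega$. The loss is at most two, so we may assume that $n$ exceeds a constant $n_0(\Gamma)$.

Condition on the first $m'$ documents and their proportions, and suppose that the event $E$ of Theorem 2 holds. The entries of $A$ lie in $[-1,1]$ and $|\det A|\ge c$, so $\|A^{-1}\|_1\le C$. For each $u\in\mathcal U$, Theorem 3 applies to the next $m'$ documents with $q_i=\langle u,AW_i\rangle$. Its conclusions hold for all $u\in\mathcal U$ with probability at least $1-2n^{-2}$, and we assume that they do.

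Let $\rho$ be as in Lemma 10 for these $m'$ documents, and put $\epsilon=\rho+\omega$.

*Step 1: the lower confidence bounds are accurate.* We claim that
$$\hat h(u)\ge\langle u,Aw\rangle-C\epsilon\qquad\text{for all }u\in\mathcal U,\ w\in S.\tag{5}$$
Note that $\|A^\top u\|_2\le\sqrt k$ and $\log(1/\delta)\le C\log n$. Let $K$ be a large constant depending only on $\Gamma$.

If $m\le n^K$, then $\sqrt{\log(2m/\delta)/n}\le C\sqrt{\log n/n}\le C\omega$. Also $\max_iq_i\ge\langle u,Aw\rangle-\sqrt k\rho$. Thus (5) follows from Theorem 3(b).

If $m>n^K$, take $b=\langle u,Aw\rangle-\sqrt k\,n^{-2}$ and $t=c_\alpha n^{-2\alpha}$. Assumption 2 gives $\mathbb P(q_i\ge b)\ge t$. Here $\Lambda\le C\log n$, with $C$ independent of $K$. For $K$ and $n_0$ large enough,
$$D\ge\tfrac1{10}\min\{\log m,n\}\ge2\Lambda.$$
In particular $D\ge\frac1{20}\min\{\log(mn),n\}$, so (5) follows from Theorem 3(c).

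*Step 2: the fitted simplex is small.* By Theorem 3(a), $\hat h(u)\le\max_j\langle u,Ae_j\rangle$. Rounding the entries of $A$ to $\mathcal G$ therefore gives a feasible matrix in step 3 of Algorithm 1. Since $|\det A|\ge c$,
$$|\det\hat A|\le(1+Cn^{-2})|\det A|.\tag{6}$$

*Step 3: the fitted simplex nearly contains $AS$.* Every vector in the unit $\ell_1$ ball is within $\ell_1$ distance $kn^{-2}$ of $\mathcal U$. By (5), feasibility and homogeneity,
$$\max_j\langle u,\hat Ae_j\rangle\ge\max_{w\in S}\langle u,Aw\rangle-C\epsilon\|u\|_1\qquad\text{for all }u\in\mathbb R^k.$$

Let $F=A^{-1}\hat A$. Both $A$ and $\hat A$ have first row $\mathbf 1^\top$, so $\mathbf 1^\top F=\mathbf 1^\top$. For $v\perp\mathbf 1$, take $u=A^{-\top}v$ and use $\max_{w\in S}\langle v,w\rangle\ge r_0\|v\|_2$. This gives
$$\max_j\langle v,Fe_j\rangle\ge(1-s)\max_{w\in S}\langle v,w\rangle,\qquad s:=C\epsilon.$$
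Suppose that $\epsilon$ is below a small constant, so that $s<1$. Put $H=(1-s)I+s\mathbf 1\mathbf 1^\top/k$. The last display says that the convex hull of the columns of $F$ contains $HS$. In particular, $F$ is invertible.

*Step 4: recovering the topics.* The matrix $B=F^{-1}H$ has unit column sums and maps $S$ into $\Delta$. By (6),
$$|\det B|\ge\frac{(1-s)^{k-1}}{1+Cn^{-2}}\ge1-C\epsilon.$$
Lemma 11 and the identity $F=HB^{-1}$ give $\|F-\Pi\|_1\le C\epsilon$ for some permutation matrix $\Pi$. Since $L\hat A=LAF$, Theorem 2 yields
$$\|L\hat A-\Theta\Pi\|_1\le\|LA-\Theta\|_1\|F\|_1+\|F-\Pi\|_1\le C(\eta+\epsilon).$$

The final projection at most doubles the error, so $\mathcal L(\hat\Theta,\Theta)\le C(\eta+\epsilon)$. This bound is trivial when $\epsilon$ exceeds the small constant above. Allowing for the excluded events,
$$\mathbb E\,\mathcal L(\hat\Theta,\Theta)\le C(\mathbb E\eta+\mathbb E\rho+\omega)+2\,\mathbb P(E^c)+4n^{-2}.$$
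Theorem 2 and Lemma 10 complete the proof. ∎

**Proof of Corollary 5.** For the upper bound, we show that a $\beta$-regular distribution satisfies Assumption 2 with $\kappa=\sqrt2$ and $\alpha=1+\beta$.

No point of $S_{\sqrt2}$ has two zero coordinates. This is clear for $k=2$. For $k\ge3$, such a point would be at distance at least $\sqrt{2/(k(k-2))}>\sqrt2r_0$ from $\mathbf 1/k$. By compactness, there is $\gamma=\gamma(k)>0$ such that each $w\in S_{\sqrt2}$ has at most one coordinate below $\gamma$.

Move mass between the smallest coordinate of $w$ and one other coordinate, in both directions. This expresses $w$ as a convex combination of two points, each with one zero coordinate and all others at least $\gamma$. Given $u$, one of these points lies in the half-space $\{x:\langle u,x-w\rangle\ge0\}$. The half-space therefore contains half of a $(k-2)$-dimensional ball of radius $\gamma$ within a facet.

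This half-ball contains at least $c\epsilon^{-(k-2)}$ points at mutual distances greater than $2\epsilon$. The $\epsilon$-balls around these points are disjoint and lie in $\{x:\langle u,x-w\rangle\ge-\epsilon\|u\|_2\}$. By regularity, their total mass is at least $c\,c_\beta\epsilon^{1+\beta}$. Theorem 4 now applies.

For the lower bound, let $P_*$ be the Dirichlet distribution with parameters $(1+\beta,1,\dots,1)$. It has the form required by Proposition 6, with $\tau\sim\mathrm{Beta}(1+\beta,k-1)$. The $\epsilon$-ball around any $w\in\Delta$ contains $(1-\epsilon/2)w+(\epsilon/2)\Delta$. Since the density of $P_*$ at $x$ is proportional to $x_1^\beta$, this set has mass at least $(\epsilon/2)^{\beta+k-1}$. Every $P\ge P_*/3$ is thus $\beta$-regular with constant $c_\beta$. Propositions 6 and 9 now apply as in the proof of Theorem 1. ∎

## C Proof of the vocabulary reduction bound

**Proof of Theorem 2.** Define
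$$\Sigma:=\frac1{m'}\sum_{i\le m'}W_iW_i^\top,\qquad M:=\Theta\Sigma\Theta^\top,\qquad\eta:=\|\hat M-M\|_\square.$$

*Concentration.* Given the proportions, the $m'n$ words are independent and $\hat M$ has mean $M$. For sign vectors $\phi$ and $\psi$, changing one word changes $\phi^\top\hat M\psi$ by at most $4/(m'n)$. McDiarmid's inequality and a union bound give
$$\mathbb P(\eta>x)\le4^V\exp(-m'nx^2/8).$$
Hence $\mathbb E\eta\le C\sqrt{V/(mn)}$.

For every unit vector $x$, the inscribed ball of $\Delta$ contains a point $w$ with $|\langle x,w\rangle|\ge r_0$. Assumption 2 then gives $\mathbb E\langle x,W\rangle^2\ge c_\alpha(r_0/2)^{\alpha+2}=:2c_1$. By Hoeffding's inequality applied to each entry, $\lambda_{\min}(\Sigma)\ge c_1$ except with probability $Ce^{-cm}\le Cm^{-1/\alpha}$.

Let $E$ be the event that $\lambda_{\min}(\Sigma)\ge c_1$ and $\eta\le c_2$, for a sufficiently small constant $c_2$. Markov's inequality gives the stated bound on $\mathbb P(E^c)$. We work on $E$ from now on.

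*The pivots are large.* By Assumption 1, each functional $\Theta x\mapsto\sigma x_j$ has norm at most one on the column space of $\Theta$ in $\ell_1$. The Hahn–Banach theorem therefore gives $\Phi_*\in[-1,1]^{k\times V}$ with $\Phi_*\Theta=\sigma I$. The smallest singular value of $\Phi_*\hat M\Phi_*^\top$ is at least
$$\sigma^2c_1-k\eta\ge\sigma^2c_1/2.$$

For $l\le k$, the matrix $\hat M-Q_l$ has rank at most $k-1$. Hence $\Phi_*Q_l\Phi_*^\top$ has spectral norm at least $\sigma^2c_1/2$, which implies $\|Q_l\|_\square\ge\sigma^2c_1/(2k)$. The first pivot is $\mathbf 1^\top\hat M\mathbf 1=1$. By induction, every $Q_l$ is well defined and every later pivot $\phi_l^\top Q_l\psi_l$ is at least $c_{\rm AN}\sigma^2c_1/(2k)$.

These are exactly the pivots of Gaussian elimination on $\Phi\hat M\Psi^\top$. Its determinant is therefore at least a constant $c_3>0$ which does not depend on $c_2$. Its entries lie in $[-1,1]$, so its inverse has norm at most $C$.

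For $c_2$ small enough, $\det(\Phi M\Psi^\top)\ge c_3/2$. Now $\Phi M\Psi^\top=A\Sigma(\Psi\Theta)^\top$, and the last two factors have entries in $[-1,1]$. Thus $|\det A|\ge c$ and $\|A^{-1}\|_1\le C$.

*The lifting error.* Since $(I-\Theta A^{-1}\Phi)M=0$,
$$L-\Theta A^{-1}=(I-\Theta A^{-1}\Phi)\,(\hat M-M)\Psi^\top\,(\Phi\hat M\Psi^\top)^{-1}.$$
We have $\|\Theta\|_1=1$, $\|\Phi\|_1=k$ and $\|(\hat M-M)\Psi^\top\|_1\le\eta$. The right-hand side therefore has norm at most $C\eta$. Multiplying on the right by $A$ gives $\|LA-\Theta\|_1\le C\eta$. ∎
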